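# Cross-Faded Replay Attacks against Parity Space Detectors: Stealthiness Rates for Linear Gaussian Cyber-Physical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity space detectors expose a replay attack through the jump from live to recorded data. We ask how much of this evidence survives when the change is spread over $N$ steps. The loop is linear, Gaussian and stationary, with a nonsingular residual spectrum. The attacker holds independent recordings and controls the detector's copies of the input and output. First, a fixed cross-fade that uses no model is shown to leave a Kullback–Leibler divergence of $O(N^{-3})$, with an explicit leading constant, in the parity residuals of all orders taken together. Second, we study the best linear transition with data-independent coefficients when the noise statistics lie in a known finite family. For single-output plants there are three cases. The worst-case divergence is exponentially small if the residual spectra are proportional. Otherwise it has exact order $N^{-4q}$, for an explicit integer $q\ge1$, if the nonnegative functions in their span form a polyhedral cone, and exact order $N^{-3}$ if they do not. Every $q$ occurs. For observable multi-output plants with more than twice as many states as outputs, four suitable noise models force the order $N^{-3}$.

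## I. Introduction

In a cyber-physical control system, the monitor sees the plant only through a network. An attacker who controls that network can display old, healthy data while damaging the plant. This is the replay attack [1], [2]. It needs no model, and in steady state the old data have the correct distribution.

Most defenses add something that a recording cannot contain, such as an input watermark [1], [3]–[5] or time-varying auxiliary dynamics [6]. Zhao, Shi, Ding, Li and Fu [7] took another route. A window that begins with live data and ends with recorded data does not obey the plant equations. They computed the resulting change in the covariance of the parity residual and designed parity matrices and an output filter to enlarge it. Their security argument [7, Sec. III.D] rests on two points: the attacker cannot avoid the switch, and does not know the order or the matrix of the parity relation.

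The analyses of replay detection known to us, including the divergence computations in [3], [4] and the recent studies [5], [8], let the switch happen in one step. Three questions remain:

1. Does the evidence persist if the attacker moves to the recording gradually?
2. If it fades, how fast, and must the attacker know the plant or the detector?
3. What is the best rate, and which property of the system decides it?

We answer them for stationary linear Gaussian loops, independent recordings and linear transitions. A model-free cross-fade of length $N$ keeps the detection probability of every parity-based test within $O(N^{-3/2})$ of its false alarm probability (Theorem 1). Under a condition on the uncertain noise spectra, no linear transition with data-independent coefficients has a smaller order of divergence (Theorem 2). For one output and finitely many noise models, the optimal divergence is exponentially small or has an exponent equal to $3$ or a multiple of $4$ (Theorem 3).

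Several ingredients come from other fields. The weights are those of the equal-power cross-fade in audio editing and of gradual deformation in geostatistics [9], [10]. The second-order accuracy of smooth tapers is known from the block bootstrap [11]. Our lower bound is in the spirit of Korovkin's saturation theorem [12] and starts from an operator Schwarz inequality [13]. The faster transitions use rational barycentric coordinates [14] and an estimate of Fefferman–Phong type [15]. The versions needed here are proved below. To our knowledge, the rates and their classification are new.

Section II formulates the problem. Section III analyzes the cross-fade, and Section IV gives the lower bounds and the classification. Section V treats examples, and Section VI concludes.

**Notation.** For a matrix function $F(\omega)$ on the circle, $T(F)$ is the convolution operator on $\ell^2(\mathbb Z)$ with frequency response $F$. A stationary sequence with spectral density $S$ has covariance $T(S)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_F$, and a hat denotes the Fourier transform. A symmetric matrix is split into positive and negative parts as $\Delta=\Delta_+-\Delta_-$. The symbols $O$, $\lesssim$ and $\asymp$ refer to large $N$ and hide constants independent of $N$. The constant $\rho\in(0,1)$ may change between occurrences.

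## II. Preliminaries

### A. Cyber-Physical System Configuration

As in [7], the plant is

$$x(k+1)=Ax(k)+B_uu(k)+B_ww(k),\qquad y(k)=Cx(k)+v(k),\tag{1}$$

with $x\in\mathbb R^n$ and $y\in\mathbb R^p$. The noises $w$ and $v$ are independent, white, zero-mean and Gaussian, with covariances $Q>0$ and $R\ge0$. A linear time-invariant controller receives a copy $y_c$ of the output. The detector receives copies $u_d$ and $y_d$ of the input and output. Put $d=col\{u,y\}$ and $\tilde d=col\{u_d,y_d\}$.

**Assumption 1.** *Without attack, the closed loop is asymptotically stable and stationary.*

Thus $d$ has a constant mean $\mu$, a rational spectral density $S_d$, and autocovariances $R_d(j)=O(\rho^{|j|})$.

### B. Replay Attack Description

We insert one stage between the two stages of [7].

- *Stage 1, eavesdropping.* The attacker records trajectories $d_2,\dots,d_J$. The attack-free live trajectory is $d_1$, and $\tilde d(k)=d_1(k)$ for $k\le0$.
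- *Stage 2, hand-over.* For $0<k<N$, the control loop runs undisturbed and the attacker chooses $\tilde d(k)$.
- *Stage 3, replay.* For $k\ge N$, $\tilde d(k)=d_2(k)$ and the attacker drives the plant at will.

The input and output replay of [7] is the case $N=1$. Stage 2 alters $y_d$ without altering $y_c$. If these links cannot be separated, an attacker who knows the controller obtains the same effect by running a copy of it on the true output.

**Assumption 2.** *The sequences $d_1,\dots,d_J$ are independent copies of $d$, and the detector has no copy of the recordings.*

Independence idealizes recordings made long before the attack, as in [7, Sec. III.B].

### C. Parity Space Method

Let $Y_s$ and $U_s$ stack the last $s+1$ outputs and inputs. Let $H_{0,s}=col\{C,\dots,CA^s\}$, and let $H_{u,s}$ be the block Toeplitz matrix of Markov parameters. A parity residual is

$$r_s(k)=Z_s\big(Y_s(k)-H_{u,s}U_s(k)\big),\qquad Z_sH_{0,s}=0.\tag{2}$$

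The following standard fact (compare [16]) lets us treat all $s$ and $Z_s$ at once.

**Lemma 1.** *There are a causal finite impulse response filter $K$ and a causal stable filter $G$, depending only on $A,B_u,C$ and the controller, with $KG=I$. The sequence $r=Kd$ has mean zero and satisfies $d-\mu=Gr$. For arbitrary data, every residual (2) is a finite linear filter of the output of $K$.*

*Proof.* Associate with a row $(\psi_0,\dots,\psi_s)$ the polynomial $\psi(z)=\sum_j\psi_jz^j$. The row annihilates $H_{0,s}$ exactly when $\psi C(zI-A)^{-1}$ is polynomial. Up to a delay, its residual is then $\psi y-\psi C(zI-A)^{-1}B_uu$.

Take a left coprime factorization $C(zI-A)^{-1}=M^{-1}X$ with $M$ row reduced. By coprimeness, such a $\psi$ is a polynomial left multiple of $M$. Divide each row of $M$ and $X$ by the highest power of $z$ in that row of $M$, and put $K=[-XB_u\ \ M]$. Then $r=XB_ww+Mv$.

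The equation $r=Kd$ and the controller equation form a square system. Up to a power of $z$, its determinant divides the closed-loop characteristic polynomial. Solving it gives a stable $G$, which is causal because $M^{-1}$ is proper and the plant is strictly proper. ∎

The spectral density of $r$ is the trigonometric polynomial

$$\Phi=XB_wQB_w^TX^*+MRM^*.\tag{3}$$

**Assumption 3.** *$\Phi(\omega)>0$ for every $\omega$.*

This holds if $R>0$ and every unit-circle eigenvalue of $A$ is controllable from $B_w$. Assumptions 1–3 remain in force throughout.

### D. Problem Formulation

Let $\tilde r=K\tilde d$. As in [3], [17], stealthiness is measured by Kullback–Leibler divergence. We use the divergence $D$ of the law of $\tilde r$ from that of $r$ over the whole time axis, without dividing by time. By Lemma 1 and Pinsker's inequality, every test built from parity residuals satisfies

$$P(\text{alarm}\mid\text{attack})-P(\text{alarm}\mid\text{no attack})\le\sqrt{D/2}.\tag{4}$$

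For a zero-mean Gaussian $\tilde r$, put $E=cov\{\tilde r\}-T(\Phi)$ and $\Lambda=T(\Phi^{-1/2})\,E\,T(\Phi^{-1/2})$. Then $\|\Lambda\|_F\asymp\|E\|_F$, and $D=\frac12\sum_i(\lambda_i-\ln(1+\lambda_i))$ over the eigenvalues of $\Lambda$. Hence

$$D\ge\tfrac18\min\{\|\Lambda\|_F^2,1\},\qquad D=\tfrac14\|\Lambda\|_F^2\big(1+O(\|\Lambda\|)\big)\ \text{ if }\|\Lambda\|\le\tfrac12.\tag{5}$$

The problem is to find how small $D$ can be made as $N$ grows.

## III. Performance of the Parity Space Method under Cross-Faded Replay

### A. Quantification of the Attack Effect

Let $\alpha$ be a smooth path on the unit sphere of $\mathbb R^J$. It runs at constant speed $\ell$ from the first coordinate vector at $t=0$ to the second at $t=1$, and is extended by constants outside $[0,1]$. The *cross-fade* is

$$\tilde d(k)=\sum_{i=1}^J\alpha_i(k/N)\,d_i(k).\tag{6}$$

If $\mu=0$, one recording suffices:

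$$\alpha(t)=\big(\cos\tfrac{\pi t}2,\ \sin\tfrac{\pi t}2\big),\qquad \ell^2=\pi^2/4.\tag{7}$$

For an unknown operating point, we use two recordings and weights that also sum to one:

$$\alpha_i(t)=\tfrac13+\tfrac23\cos\tfrac{2\pi(t-i+1)}3,\quad i=1,2,3,\qquad \ell^2=8\pi^2/27.\tag{8}$$

**Proposition 1 (mean and covariance of the data).** *Suppose that $\mu=0$ or $\sum_i\alpha_i\equiv1$. Then $\tilde d$ is Gaussian with mean $\mu$, and*

$$cov\{\tilde d(j),\tilde d(k)\}-R_d(j-k)=-\tfrac12\|\alpha(j/N)-\alpha(k/N)\|^2R_d(j-k).\tag{9}$$

*Proof.* The mean is $\mu\sum_i\alpha_i$. By independence, the covariance is $\alpha(j/N)^T\alpha(k/N)\,R_d(j-k)$, and both weight vectors have unit length. ∎

### B. Detectability with Parity Space Residuals

**Theorem 1.** *Under the hypothesis of Proposition 1, the cross-fade satisfies*

$$D=\frac{\ell^4\kappa}{16N^3}+O(N^{-7/2}),\qquad \kappa=\frac1{2\pi}\int_{-\pi}^{\pi}tr\big[(\Phi^{-1}KS_d''K^*)^2\big]\,d\omega,\tag{10}$$

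*where primes denote derivatives in $\omega$. In particular, the right side of (4) is $O(N^{-3/2})$, uniformly over parity orders, parity matrices and test statistics.*

*Proof.* Let $E_d$ have the blocks (9), and let $\Pi$ project onto the times $1,\dots,N$. The blocks of $T(S_d'')$ are $-(j-k)^2R_d(j-k)$. Consider the block $(j,k)$ of

$$Y=E_d-\frac{\ell^2}{2N^2}T(S_d'')\Pi .$$

It vanishes if $j,k\le0$ or $j,k>N$. If both indices lie in $[1,N]$, Taylor's formula bounds it by $O(N^{-3}\rho^{|j-k|})$. In the remaining cases it is $O(N^{-2}\rho^{|j-k|})$, and each lag $j-k$ occurs in at most $2|j-k|$ such blocks. Therefore $\|Y\|_F=O(N^{-2})$.

Put $W=\Phi^{-1/2}K$, so that $\Lambda=T(W)E_dT(W)^*$. The Fourier coefficients of $W$ decay exponentially, and the same count gives $\|\Pi T(W)^*-T(W)^*\Pi\|_F=O(1)$. Hence

$$\Big\|\Lambda-\frac{\ell^2}{2N^2}T(WS_d''W^*)\Pi\Big\|_F=O(N^{-2}).$$

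By Parseval's identity, $\|T(WS_d''W^*)\Pi\|_F^2=N\kappa$. Thus $\|\Lambda\|=O(N^{-2})$ and $\|\Lambda\|_F=\frac12\ell^2\sqrt\kappa\,N^{-3/2}+O(N^{-2})$. Now apply (5). ∎

**Remark 1.** *Neither optimizing $s$ and $Z_s$ nor keeping them secret escapes this bound. The proof also applies when a filtered output $\zeta$ is transmitted, as in the active design of [7], provided the filter is strictly stable, as [7] recommends for implementation. One takes $d=col\{u,\zeta\}$ and computes $r$ from the recovered output. Filter poles exactly on the unit circle are not covered.*

**Remark 2.** *Theorem 1 concerns parity tests and Gaussian noise. It does not cover a detector that archives old data, knows a watermark through a protected channel, or checks the equations of a dynamic controller.*

## IV. Performance Limits of Linear Hand-Overs

To see whether the exponent $3$ can be improved, we give the attacker $A,B_u,C$, the controller and the operating point, and set $\mu=0$. The noise model $(B_w,Q,R)$ lies in a known finite family $\mathcal F$, each member of which satisfies Assumption 3. We identify members with their spectra (3) and fix one of them, $\Phi_0$.

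In a *linear hand-over*, each $\tilde d(k)$ with $0<k<N$ is a linear combination of samples of $d_1,\dots,d_J$. The coefficients are deterministic, square-summable matrices, and are the same for all members of $\mathcal F$. Any finite $J$ is allowed. Define

$$D_N^*=\inf_{\text{linear hand-overs of length }N}\ \max_{\Phi\in\mathcal F}D .$$

Our lower bounds allow the use of future live data. Our constructions do not use them. The rates are governed by

$$\mathcal S=\operatorname{span}_{\mathbb R}\mathcal F,\qquad \mathcal C=\{f\in\mathcal S:\ f(\omega)\ge0\text{ for all }\omega\}.$$

### A. Reduction to the Residual

Put $r_i=Kd_i$. A *residual hand-over* of length $N$ is a bounded linear map $V:(r_1,\dots,r_J)\mapsto\tilde r$ with $\tilde r(k)=r_1(k)$ for $k\le0$ and $\tilde r(k)=r_2(k)$ for $k\ge N$. Letting $T(f)$ act on each copy, define

$$E(f)=VT(f)V^*-T(f),\qquad e_N=\inf_V\max_{\Phi\in\mathcal F}\|E(\Phi)\|_F .$$

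The map $f\mapsto E(f)$ is linear. Let $\nu$ be the order of $K$.

**Lemma 2.** *We have $e_{N+\nu}^2\lesssim D_N^*\lesssim e_{\lfloor N/2\rfloor}^2+\rho^N$.*

*Proof.* Composing $G$, a linear hand-over and $K$ gives a residual hand-over of length $N+\nu$. Since $D_N^*\to0$ by Theorem 1, (5) gives the first inequality and $e_N\to0$.

Conversely, take a nearly optimal residual hand-over of length $\lfloor N/2\rfloor$. Send $G\tilde r$ for $k<N$ and $d_2$ afterwards. By causality, $G\tilde r=d_1$ for $k\le0$. For $k\ge N$, the standard deviation of $(G\tilde r-d_2)(k)$ is $O(\rho^{k-N/2})$. The resulting residual therefore differs from $\tilde r$ by a sequence whose expected squared $\ell^2$ norm is exponentially small. Since $cov\{\tilde r\}$ is bounded, the covariance changes by an exponentially small amount in $\|\cdot\|_F$. Apply (5). ∎

### B. Lower Bounds

For $f\in\mathcal C$, the eigenvalues and orthonormal eigenvectors of $\Phi_0^{-1/2}f\Phi_0^{-1/2}$ can be chosen locally analytic in $\omega$, by Rellich's theorem [18, Ch. II, §6]. We say that $\mathcal C$ has a *contact of order $2q$ at $\omega_0$* if, for some $f\in\mathcal C$, one of these eigenvalues has a zero of exact order $2q$ there. For $p=1$, this is simply a zero of $f$ of that order.

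**Theorem 2.** *For any number of outputs:*

1. *if $\mathcal C$ has a contact of order $2q$, then $D_N^*\gtrsim N^{-4q}$;*
2. *if $\mathcal C$ has a contact of order $2$ at every point of some nonempty open interval, then $D_N^*\asymp N^{-3}$.*

*Proof.* Take any sequence of residual hand-overs $V$, one for each length $N$. Let $\Omega_N$ be the $2\pi$-periodic function equal to $(1+N^2t^2)^{-1}$ for $|t|\le\pi$. Let $\hat E_\Phi$ be the frequency-domain kernel of $E(\Phi)$, and put

$$\mathcal I_N(\omega_0)=\sum_{\Phi\in\mathcal F}\iint\|\hat E_\Phi(\omega,\omega')\|_F^2\,\Omega_N(\omega-\omega_0)\,\Omega_N(\omega'-\omega_0)\,d\omega\,d\omega' .$$

We claim that a contact of order $2q$ at $\omega_0$ implies

$$\liminf_{N\to\infty}N^{4q}\,\mathcal I_N(\omega_0)>0.\tag{11}$$

*Step 1: an inequality for every hand-over.* Let $f$ realize the contact. Put $g=f+N^{-2q}\Phi_0\in\mathcal S$ and $h=\Phi_0g^{-1}\Phi_0$. Take complex sequences $a$ supported on $k\le0$ and $a'$ supported on $k\ge N$. Set $b=a+a'$ and $\xi=T(g^{-1}\Phi_0)b$.

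The boundary conditions give $V^*b=(a,a',0,\dots,0)$. Evaluating the positive form of $T(g)$ at $V^*\xi-T(g^{-1}\Phi_0)V^*b$ yields

$$0\le\langle\xi,VT(g)V^*\xi\rangle-2\operatorname{Re}\langle\xi,VT(\Phi_0)V^*b\rangle+\langle a,T(h)a\rangle+\langle a',T(h)a'\rangle .$$

Since $\langle\xi,T(g)\xi\rangle=\langle\xi,T(\Phi_0)b\rangle=\langle b,T(h)b\rangle$, this becomes

$$2\operatorname{Re}\langle a,T(h)a'\rangle\le\langle\xi,E(g)\xi\rangle-2\operatorname{Re}\langle\xi,E(\Phi_0)b\rangle.\tag{12}$$

*Step 2: the left side.* Let the eigenvalue in question behave as $\beta(\omega-\omega_0)^{2q}$, with $\beta>0$ and unit eigenvector $\mathbf u$ at $\omega_0$. Put

$$\mathbf v=\Phi_0(\omega_0)^{-1/2}\mathbf u,\qquad \tau(k)=N^{-1}\max\{1-|k|/N,0\},\qquad a(k)=e^{i\omega_0k}\tau(k+N)\mathbf v .$$

Let $a'$ be $a$ delayed by $\lceil mN\rceil$ steps, where $m\ge3$, times a unimodular constant that makes $\langle a,T(h)a'\rangle$ nonnegative.

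We have $0\le\hat\tau\lesssim\Omega_N$ and $\hat\tau(t/N)\to(\sin(t/2)/(t/2))^2$. The function $N^{-2q}\mathbf v^*h(\omega_0+t/N)\mathbf v$ is uniformly bounded. By the eigenvector expansion, it tends to $(1+\beta t^{2q})^{-1}$. Dominated convergence gives

$$N^{1-2q}\langle a,T(h)a'\rangle\to\frac1{2\pi}\left|\int_{\mathbb R}\Big(\frac{\sin(t/2)}{t/2}\Big)^4\frac{e^{-imt}}{1+\beta t^{2q}}\,dt\right| .$$

The integral is even in $m$. If it vanished for all $m\ge3$, Fourier inversion would extend its integrand at $m=0$ to an entire function. This is impossible, because the zeros of $1+\beta t^{2q}$ are nonreal and those of the sine are real. For a suitable fixed $m$, the left side of (12) is therefore $\gtrsim N^{2q-1}$.

*Step 3: the right side.* We have $\|\hat b(\omega)\|\lesssim\Omega_N(\omega-\omega_0)$ and $\|\hat\xi(\omega)\|\lesssim N^{2q}\Omega_N(\omega-\omega_0)$. Also, $g$ is a combination of members of $\mathcal F$ with bounded coefficients, and $\int\Omega_N\le\pi/N$. By the Cauchy–Schwarz inequality, the right side of (12) is $\lesssim N^{4q-1}\mathcal I_N(\omega_0)^{1/2}$. This proves (11).

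*Step 4: conclusion.* Since $\Omega_N\le1$,

$$\mathcal I_N(\omega_0)\lesssim\max_\Phi\|E(\Phi)\|_F^2,\qquad \int\mathcal I_N(\omega_0)\,d\omega_0\lesssim N^{-1}\max_\Phi\|E(\Phi)\|_F^2 .$$

The hand-overs were arbitrary, so the first bound and (11) give $e_N^2\gtrsim N^{-4q}$. In case 2, Fatou's lemma gives $\int\mathcal I_N\gtrsim N^{-4}$, and the second bound gives $e_N^2\gtrsim N^{-3}$. Lemma 2 transfers these bounds to $D_N^*$. Theorem 1 supplies the upper bound in case 2. ∎

**Corollary 1.** *Suppose that $(C,A)$ is observable and $n>2p$. Every noise model satisfying Assumption 3 belongs to a family of four models for which $D_N^*\asymp N^{-3}$. These can have the same $R$ and arbitrarily close matrices $B_wQB_w^T$.*

*Proof.* Choose $x_0\ne0$ with $Cx_0=CAx_0=0$. By observability, $H=Xx_0$ is not identically zero. The identity $XA=zX-MC$ gives $XA^jx_0=z^jH$ for $j=0,1,2$.

Adding $\varepsilon(x_0+A^jx_0)(x_0+A^jx_0)^T$ to $B_wQB_w^T$ therefore adds $2\varepsilon(1+\cos j\omega)HH^*$ to $\Phi$. With these three models and the original one, $\mathcal C$ contains $(\cos\omega-\cos\omega_0)^2HH^*$ for every $\omega_0$. This gives a contact of order $2$ whenever $0<\omega_0<\pi$ and $H(e^{i\omega_0})\ne0$. ∎

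For such plants, knowing the dynamics and using any number of recordings cannot improve on the order achieved by (7).

### C. Complete Solution for Single-Output Plants

**Theorem 3.** *Let $p=1$.*

1. *If $\dim\mathcal S=1$, then $D_N^*=O(\rho^N)$.*
2. *If $\dim\mathcal S\ge2$ and $\mathcal C$ is polyhedral, then $D_N^*\asymp N^{-4q}$, where $2q$ is the least order of a real zero of a nonzero element of $\mathcal C$.*
3. *If $\mathcal C$ is not polyhedral, then $D_N^*\asymp N^{-3}$.*

The cone $\mathcal C$ is pointed and has $\Phi_0$ in its interior. In case 2 it has nonzero boundary points. These have real zeros, so $q$ is well defined.

The construction for case 2 blends the two signals with weights that sum to one, and restores the lost covariance from further recordings. Two lemmas are needed.

**Lemma 3.** *In case 2, there are finitely many frequencies $\omega_j$ and nonzero, nonnegative, bounded rational functions $f_j$ of $\cos\omega$ such that*

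$$S=\sum_jS(\omega_j)f_j\quad\text{for all }S\in\mathcal S.\tag{13}$$

*Every real zero of every $f_j$ has order at least $2q$.*

*Proof.* Let $L_\omega$ be evaluation at $\omega$. A relative interior point of the $j$th facet of $\mathcal C$ has a zero $\omega_j$, so that facet is $\mathcal C\cap\ker L_{\omega_j}$. Give $\mathcal S$ a Euclidean structure. For a functional $L$ that is positive on $\mathcal C\setminus\{0\}$, put

$$I(L)=\int_{\mathcal C}e^{-L(f)}\,df,\qquad I_j(L)=\frac1{\|L_{\omega_j}\|}\int_{\text{facet }j}e^{-L(f)}\,df .$$

These are positive, and triangulating the cones shows that they are rational in $L$. The divergence theorem gives $I(L)\,L=\sum_jI_j(L)\,L_{\omega_j}$.

Let $\mathcal G$ be a finite set of nonzero generators of $\mathcal C$, and put

$$t_j(\omega)=\varepsilon\prod_{g\in\mathcal G:\ g(\omega_j)>0}g(\omega),\qquad L'_\omega=L_\omega-\sum_jt_j(\omega)L_{\omega_j}.$$

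Each nonzero term $t_j(\omega)g(\omega_j)$ contains the factor $g(\omega)$. For small $\varepsilon>0$, we thus have $L'_\omega(g)\ge g(\omega)/2$ for all $g\in\mathcal G$. Outside a finite set of frequencies, we may define

$$f_j(\omega)=t_j(\omega)+I_j(L'_\omega)/I(L'_\omega).$$

These functions satisfy (13). It follows that $t_j\le f_j\le g/g(\omega_j)$ for each generator with $g(\omega_j)>0$. Hence $f_j$ is bounded and extends to the whole circle. A zero of $f_j$ is a zero of $t_j$, and so of one of these generators. The upper bound shows that its order is at least $2q$. ∎

Let $\vartheta$ be the continuous function that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and has derivative proportional to $(t(1-t))^{2q}$ in between. Let $\theta$ be multiplication by $\vartheta(k/N)$, put $\bar\theta=I-\theta$, and define

$$\Delta(f)=T(f)-\theta T(f)\theta-\bar\theta T(f)\bar\theta=\theta T(f)\bar\theta+\bar\theta T(f)\theta .$$

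For a cosine polynomial $f$, this is a finite matrix supported within a bounded distance of $[0,N]^2$.

**Lemma 4.** *Let $f\ge0$ be a nonzero cosine polynomial whose real zeros all have order at least $2q$. Then $tr\,\Delta(f)_-=O(N^{-2q})$.*

The proof is in the Appendix.

*Proof of Theorem 3.* *Case 1.* All spectra are multiples of $|\phi|^2$, where $\phi$ is a finite causal filter with a stable causal inverse. Whiten $r_1$ and $r_2$ by $\phi^{-1}$, switch between the two white sequences, and filter by $\phi$. This preserves the law exactly. Thus $e_N=0$ for $N>\deg\phi$, and Lemma 2 applies.

*Case 2.* The lower bound is Theorem 2. For the upper bound, write a positive common denominator of the $f_j$ as $|\phi|^2$, with $\phi$ as above. Replacing $K,G$ by $\phi K,G\phi^{-1}$ leaves $D$ unchanged, keeps Lemma 2 valid, and multiplies all spectra by $|\phi|^2$. We may therefore assume that the $f_j$ in (13) are cosine polynomials.

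From an unused recording $r_i$, form $\sum_{k=1}^{n'}\cos(\omega_jk)r_i(k)$ and divide by the Euclidean norm of the coefficients. As $n'\to\infty$, the variance tends to $\Phi(\omega_j)$ for each $\Phi\in\mathcal F$. Let $\eta_j$ be a vector of such variables, each taken from its own recording, and put

$$\tilde r=\bar\theta r_1+\theta r_2+\sum_j\Delta(f_j)_+^{1/2}\eta_j .$$

After a time shift, this is a residual hand-over of length $N+O(1)$. By (13), for fixed $N$ and $n'\to\infty$,

$$E(\Phi)\to-\Delta(\Phi)+\sum_j\Phi(\omega_j)\Delta(f_j)_+=\sum_j\Phi(\omega_j)\Delta(f_j)_- .$$

Since $\|\Delta_-\|_F\le tr\,\Delta_-$, Lemma 4 gives $e_N=O(N^{-2q})$. Apply Lemma 2.

*Case 3.* Consider the analytic curve $\gamma=(\Phi/\Phi_0)_{\Phi\in\mathcal F}$ and its convex hull $\mathcal P$. The elements of $\mathcal S$ are $\Phi_0$ times affine functions of $\gamma$. If $\mathcal P$ were a polytope, finitely many inequalities would define $\mathcal C$. So it is not a polytope.

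Call a point of the curve *farthest* if it maximizes the distance from some point $o$. As $t\to\infty$, the points farthest from $o=-t\mathbf v$ maximize $\langle\mathbf v,\cdot\rangle$ on the curve up to $O(1/t)$. Thus $\mathcal P$ is the closed convex hull of the farthest points, and there are infinitely many of them.

If $\gamma(\omega_0)$ is farthest from $o$, then

$$f(\omega):=\Phi_0(\omega)\langle\gamma(\omega_0)-\gamma(\omega),\,\gamma(\omega_0)-o\rangle\ge\tfrac12\Phi_0(\omega)\|\gamma(\omega)-\gamma(\omega_0)\|^2 .$$

This $f\in\mathcal C$ has a zero of exact order $2$ at $\omega_0$, unless $\omega_0$ is one of the finitely many zeros of $\gamma'$. Hence the set

$$\{e^{i\omega_0}:\ f(\omega_0)=0<f''(\omega_0)\text{ for some }f\in\mathcal C\}$$

is infinite. It is defined by polynomial inequalities and quantifiers, so by the Tarski–Seidenberg theorem it is a finite union of points and arcs. It therefore contains an arc, and Theorem 2 applies. ∎

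**Remark 3.** *Every closed convex cone in the plane is polyhedral. For one output, two noise models therefore always allow $O(N^{-4})$, and at least three are needed to force $N^{-3}$. The faster construction uses many long recordings. The lower bounds do not restrict an attacker who first identifies the noise model and then adapts the coefficients.*

## V. Example Study

All values in this section come from formulas, not from simulation.

### A. Abrupt and Cross-Faded Replay

Take $A=B_u=B_w=C=Q=1$, $R=0$ and $u=-(1-a)y$ with $|a|<1$. Then $r(k)=y(k)-ay(k-1)$ is white with unit variance. Put $t=a^2$.

An abrupt replay raises one residual variance to $(1+t)/(1-t)$ and has $D=t/(1-t)+\frac12\ln(1-t)$. During the cross-fade (7), the residual variance is $1+4t\sin^2(\pi/4N)/(1-t)$.

Here $\kappa$ is the mean square of $S_y''/S_y=(\ln S_y)''+((\ln S_y)')^2$. Inserting $\ln S_y=2\sum_{j\ge1}a^j\cos(j\omega)/j$ gives

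$$\kappa=\frac{2t(1+4t-t^2)}{(1-t)^3}.$$

For $a=0.9$ the comparison is as follows.

| Attack | Largest residual variance | $D$ |
|---|---|---|
| Abrupt replay | $9.53$ | $3.43$ |
| Cross-fade, $N=200$ | $1.0003$ | $4.0\times10^{-5}$ (leading term) |

### B. The Plants of [7]

The scalar example of [7] has $\Phi=Q+2R(1-\cos\omega)$. If $\mathcal F$ contains two different ratios $Q/R$, then $\mathcal C$ is generated by $1\pm\cos\omega$, and $D_N^*\asymp N^{-4}$.

The third-order example of [7] has $\Phi=c_0Q+R\,|(e^{i\omega}-0.9)^2(e^{i\omega}-1)|^2$ with $c_0>0$. If only $Q$ and $R$ vary, with at least two ratios, then $\dim\mathcal S=2$. The double zero at $\omega=0$ again gives $D_N^*\asymp N^{-4}$. If the directions of the process noise may also vary, Corollary 1 gives arbitrarily small families with $D_N^*\asymp N^{-3}$.

### C. Every Exponent Occurs

For $q\ge1$, let $P_q$ be the odd polynomial with $P_q(1)=1$ and $P_q'(t)$ proportional to $(1-t^2)^{q-1}$. Take an observable shift register of order $2q$, with $Q=R=1$. By spectral factorization, two choices of $B_w$ give $\Phi=2\pm P_q(\cos\omega)$. The cone $\mathcal C$ is generated by $1\pm P_q(\cos\omega)$, whose zeros have order $2q$. Hence $D_N^*\asymp N^{-4q}$.

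## VI. Conclusions

In a stationary linear Gaussian loop with independent recordings, a model-free cross-fade reduces the total evidence in the parity residuals to $O(N^{-3})$. Parity space detection can therefore slow such an attacker, but it cannot guarantee detection.

For single-output plants and finite noise families, the cone of nonnegative residual spectra determines the best rate of a linear hand-over. For several outputs we have given lower bounds and a sufficient condition for the order $N^{-3}$. A full multi-output classification and the non-Gaussian case remain open.

## Appendix: Proof of Lemma 4

Let $n_f$ be the degree of $f$. The case $n_f=0$ is immediate, so assume $n_f\ge1$. Let $\sigma$ be the unit delay and $\nabla=1-\sigma$.

By the Fejér–Riesz theorem, $T(f)=h(\sigma)^*h(\sigma)$ for a real polynomial $h$ of degree $n_f$ with no zeros in the open unit disc. Its zeros on the circle have multiplicity at least $q$. Put $h_i(\sigma)=\sigma^ih^{(i)}(\sigma)/i!$.

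Take a real, finitely supported $\xi$ and put $\eta=h(\sigma)\xi$. Expanding $\sigma^j=(1-\nabla)^j$ gives

$$h(\sigma)(\theta\xi)=\theta\eta+e,\qquad h(\sigma)(\bar\theta\xi)=\bar\theta\eta-e,\qquad e=\sum_{i=1}^{n_f}\big((-\nabla)^i\theta\big)\,h_i(\sigma)\xi .$$

With $\varpi_k=\theta_k\bar\theta_k$, we obtain

$$\tfrac12\langle\xi,\Delta(f)\xi\rangle=\sum_k\big(\varpi_k\eta_k^2+(\bar\theta_k-\theta_k)\eta_ke_k-e_k^2\big).\tag{14}$$

*Step 1: bounds on the summands.* Put $\delta_k=\min\{k,N-k\}$. For $0<k<N$ we have $\varpi_k\asymp(\delta_k/N)^{2q+1}$. Fix $\varepsilon\in(0,\frac12]$, and call $k$ *inner* if $\varepsilon\delta_k\ge n_f$.

At an inner index, $|(\nabla^i\theta)_k|\lesssim\varpi_k\delta_k^{-i}$. Since $\varpi_k\le\frac14$, the summand in (14) is at least

$$\tfrac12\varpi_k\eta_k^2-\frac{e_k^2}{\varpi_k}\ \ge\ \tfrac12\varpi_k\eta_k^2-c_1\varpi_k\sum_{i=1}^{n_f}\delta_k^{-2i}\big(h_i(\sigma)\xi\big)_k^2,\tag{15}$$

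where $c_1$ is independent of $\varepsilon$ and $N$.

At the other indices, $e_k=0$ with a bounded number of exceptions. At these exceptions its coefficients are $O(N^{-2q-1})$. Together, these summands are at least the sum of their terms $\varpi_k\eta_k^2$, minus a nonnegative form in $\xi$ of trace $O(N^{-2q-1})$.

*Step 2: splitting $h_i$.* The function $h_i/h$ is analytic in the open disc, and its poles on the circle have order at most $i$. Its Taylor coefficients are therefore

$$g_i(j)=\sum_\lambda p_{i,\lambda}(j)\lambda^{-j}+O(\rho^j),\qquad \deg p_{i,\lambda}\le i-1,$$

where $\lambda$ ranges over the zeros of $h$ on the circle. Fix a smooth $\chi$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For $L\ge n_f$, define the causal sequences

$$a(j)=g_i(j)\chi(j/L),\qquad b=h_i-h*a=h*\big(g_i\,(1-\chi(\cdot/L))\big).$$

Then $h_i(\sigma)\xi=a*\eta+b*\xi$. The sequence $a$ is supported in $[0,L]$ and is $O(L^{i-1})$. The sequence $b$ is supported in $[0,2L]$.

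The polynomial $h$ contains the factor $(1-\sigma/\lambda)^q$, which maps a sequence $\psi(j)\lambda^{-j}$ to $(\nabla^q\psi)(j)\lambda^{-j}$. Hence $b(j)=O(L^{i-1-q})$, and $\|b\|^2\lesssim L^{2i-2q-1}$.

*Step 3: summation.* At each inner $k$, use this splitting with $L=\varepsilon\delta_k$. The Cauchy–Schwarz inequality gives

$$\sum_{k\text{ inner}}\varpi_k\delta_k^{-2i}(a*\eta)_k^2\lesssim\varepsilon^{2i}\sum_{k\text{ inner}}\frac{\varpi_k}{\varepsilon\delta_k}\sum_{0\le j\le\varepsilon\delta_k}\eta_{k-j}^2\lesssim\varepsilon^2\sum_k\varpi_k\eta_k^2 .$$

The last step uses $\frac12\le\delta_{k-j}/\delta_k\le\frac32$, and the constants are independent of $\varepsilon$. For a small fixed $\varepsilon$, these terms are absorbed by the terms $\frac12\varpi_k\eta_k^2$ retained in Step 1.

The terms containing $b*\xi$ make up a nonnegative form with trace

$$\lesssim\sum_{0<k<N}\varpi_k\delta_k^{-2q-1}\lesssim N^{-2q}.$$

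Thus $\Delta(f)\ge-P$ for some $P\ge0$ with $tr\,P=O(N^{-2q})$. Taking the trace over the negative eigenspace of $\Delta(f)$ gives $tr\,\Delta(f)_-\le tr\,P$. ∎

## References

[1] Y. Mo and B. Sinopoli, "Secure control against replay attacks," in *Proc. 47th Allerton Conf.*, 2009.

[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[3] S. Weerakkody, B. Sinopoli, S. Kar, and A. Datta, "Information flow for security in control systems," arXiv:1603.05710, 2016.

[4] A. Naha, A. Teixeira, A. Ahlén, and S. Dey, "Sequential detection of replay attacks," arXiv:2012.10748, 2020.

[5] T. Chen, A. Cecilia, L. Wang, D. Astolfi, and Z. Liu, "A nonlinear incremental approach for replay attack detection," arXiv:2603.27708, 2026.

[6] P. Griffioen, S. Weerakkody, and B. Sinopoli, "A moving target defense for securing cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

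[7] D. Zhao, Y. Shi, S. X. Ding, Y. Li, and F. Fu, "Replay attack detection based on parity space method for cyber-physical systems," arXiv:2306.02020, 2023.

[8] S. C. Anand, A. T. Nguyen, and G. J. Pappas, "Attack detection using time series foundation models," arXiv:2606.06347, 2026.

[9] L. Y. Hu, "Gradual deformation and iterative calibration of Gaussian-related stochastic models," *Math. Geol.*, vol. 32, 2000.

[10] L. Y. Hu, "Combination of dependent realizations within the gradual deformation method," *Math. Geol.*, vol. 34, 2002.

[11] E. Paparoditis and D. N. Politis, "Tapered block bootstrap," *Biometrika*, vol. 88, 2001.

[12] P. P. Korovkin, *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[13] E. H. Lieb and M. B. Ruskai, "Some operator inequalities of the Schwarz type," *Adv. Math.*, vol. 12, 1974.

[14] J. Warren, "Barycentric coordinates for convex polytopes," *Adv. Comput. Math.*, vol. 6, 1996.

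[15] C. Fefferman and D. H. Phong, "On positivity of pseudo-differential operators," *Proc. Natl. Acad. Sci. USA*, vol. 75, 1978.

[16] E. Frisk and M. Nyberg, "A minimal polynomial basis solution to residual generation for fault diagnosis in linear systems," *Automatica*, vol. 37, 2001.

[17] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," *Automatica*, vol. 82, 2017.

[18] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.
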